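# Projected Stochastic Approximation Can Lose Input-to-State Stability on Every Nontrivial Convex Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection onto a convex set is a common way to supply the boundedness needed in the input-to-state stability (ISS) analysis of biased stochastic approximation. We show that no suitable set need exist. In every dimension $d\ge2$, we construct one Polyak–Łojasiewicz function with Lipschitz gradient, a unique minimizer, and condition number bounded by an absolute constant. It has a spurious local minimizer on every closed convex set containing its minimizer, except the singleton and the whole space. Its gradient flow is ISS, but none of the corresponding projected flows is. We then quantify the loss when the convex body may be chosen after the function is revealed. For condition number $\kappa$ and small step-sizes, the worst-case fraction of the body from which the iterates converge lies between $\kappa^{-(d-1)/2}/(2d+2)$ and $(Cd^5/\sqrt\kappa)^{d-1}$, with $C$ absolute. For fixed $d$, the exact order is therefore $\kappa^{-(d-1)/2}$.

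## I. Introduction

The subject of this paper is the projected recursion

$$x_{n+1}=\mathcal P_{\mathcal X}\big(x_n+\alpha_n(-\nabla f(x_n)+b_n+M_{n+1})\big),\qquad \|b_n\|\le\epsilon. \tag{1}$$

Here $\mathcal X\subset\mathbb R^d$ is closed and convex, $\{\alpha_n\}$ are step-sizes, $\{M_{n+1}\}$ is martingale difference noise, and $\{b_n\}$ is a bias that need not vanish. The associated differential inclusion is

$$\dot x(t)\in-\nabla f(x(t))-\mathcal N_{\mathcal X}(x(t))+\bar B(0,\epsilon). \tag{2}$$

Paul, Shenoy and Mahindrakar [1] show that bounded iterates of a biased recursion approach a neighborhood of the equilibrium when the limiting inclusion is ISS. They apply this to (1) in two cases. In the first, $\mathcal X=\mathbb R^d$ and $f$ satisfies the Polyak–Łojasiewicz (PL) inequality, so ISS follows from [2]. In the second, $\mathcal X$ is compact and $f$ is strongly convex. Remark 1 of [1] proposes projection onto a compact convex set as a general way to obtain boundedness without changing the asymptotics.

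It is well known that a particular projection set can create equilibria on its boundary [3], [4]. This is one motivation for expanding truncations and projections [5], [6]. One might still expect the remark to hold for a well-chosen set, such as a large ball or a body adapted to $f$. We show that even this fails, for objectives that meet all the assumptions of the unconstrained theory in [1].

Our contributions are as follows. The minimizer is placed at the origin throughout.

- **Failure on Every Convex Set.** For each $d\ge2$, there is a single PL function with Lipschitz gradient for which (2) is not ISS on any closed convex $\mathcal X\ni0$ other than $\{0\}$ and $\mathbb R^d$ (Theorem 1). Its condition number is bounded independently of $d$. With zero bias and Gaussian noise, (1) fails with positive probability for every Robbins–Monro step-size sequence. The same function defeats a broad class of convex penalties (Proposition 3). Existing results for projected methods give convergence to stationary points [3], [7], or assume more, such as the proximal PL inequality [8] or quasar-convexity [9]. We know of no earlier example in which one objective rules out all projection sets.

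- **Failure from Every High Initial Point.** With small step-sizes and bias, projection is harmless when $\mathcal X$ contains a sublevel set around $x_0$. This holds if $f\ge\|\cdot\|^2$ and $f(x_0)<\rho^2$, where $\rho$ is the distance from the minimizer to the boundary of $\mathcal X$. We give functions for which every $x_0$ with $f(x_0)>175\,d\rho^2$ is trapped, whatever the convex set (Theorem 2).

- **Sharp Size of the Basin of Attraction.** Path-length estimates for PL gradient flows [10], [11] guarantee a basin of relative volume $\kappa^{-d/2}$ in a ball centered at the minimizer. For fixed $d\ge2$ and small step-sizes, we improve this to order $\kappa^{-(d-1)/2}$. We also prove that no convex body can guarantee a larger order, even if it is chosen with full knowledge of $f$ (Theorem 3).

## II. Notation and Math Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms, and $e_1,\dots,e_d$ for the standard basis. The closed ball is $\bar B(x,r)$ and Lebesgue measure is $\operatorname{vol}$. The Euclidean projection onto $\mathcal X$ and its normal cone are $\mathcal P_{\mathcal X}$ and $\mathcal N_{\mathcal X}$. A convex body is a compact convex set with nonempty interior. The letters $c,C$ denote positive absolute constants, which may change from line to line.

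The inclusion (2) is ISS if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that $\|x(t)\|\le\beta(\|x(0)\|,t)+\gamma(\epsilon)$ for all $\epsilon\ge0$ and all solutions. We denote by $\bar X(t)$ the piecewise linear path that equals $x_n$ at time $\sum_{i<n}\alpha_i$. By convexity, it stays in $\mathcal X$.

## III. Asymptotic Analysis of the Projected Recursion

We work under three assumptions.

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz, and there are $\mu,r_1,r_2>0$ such that, for all $x\in\mathbb R^d$,

$$\|\nabla f(x)\|^2\ge2\mu f(x),\qquad r_1\|x\|^2\le f(x)\le r_2\|x\|^2 .$$

**Assumption 2.** The step-sizes are positive and deterministic, with $\sum_n\alpha_n=\infty$ and $S:=\sum_n\alpha_n^2<\infty$.

**Assumption 3.** The sequences $\{b_n\}$ and $\{M_n\}$ are adapted to a filtration $\{\mathcal F_n\}$, and

$$\mathbb E[M_{n+1}\mid\mathcal F_n]=0,\qquad \mathbb E[\|M_{n+1}\|^2\mid\mathcal F_n]\le K .$$

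Assumption 1 combines Assumptions 7–9 of [1], and $L/\mu$ is the condition number. For $\|b\|\le\epsilon$, it gives

$$\langle\nabla f,-\nabla f+b\rangle\le-\mu f+\epsilon^2/2. \tag{3}$$

Thus $f$ is an ISS Lyapunov function for the unprojected flow, with quadratic bounds and Lipschitz gradient.

We use two further standard facts [8], [10]. First, $\|\nabla f\|^2\le2Lf$, so $\sqrt{2f}$ is $\sqrt L$-Lipschitz. Second, a nonzero solution of $\dot y=-\nabla f(y)$ converges to $0$ and satisfies $\frac{d}{dt}\sqrt{2f(y)}\le-\sqrt\mu\,\|\dot y\|$. Hence

$$\sqrt{2f(y(t))}\le\sqrt{2f(y(0))}-\sqrt\mu\,\|y(t)-y(0)\|. \tag{4}$$

Letting $t\to\infty$ gives $f(x)\ge\frac\mu2\|x\|^2$.

**Definition 1.** Fix $f$ and $\mathcal X$. An initial point $x_0\in\mathcal X$ is *safe* if there is $\epsilon_0>0$ such that

$$\mathbb P\Big(\limsup_n\|x_n\|\le\epsilon/\mu\Big)\ge1-\Lambda S\qquad\text{whenever }0\le\epsilon\le\epsilon_0 .$$

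It is *trapped* if there is $\delta>0$ such that

$$\mathbb P\Big(\inf_n\|x_n\|\ge\delta\Big)\ge1-\Lambda S\qquad\text{whenever }b_n\equiv0 .$$

In both cases the bound must hold for all sequences satisfying Assumptions 2 and 3, with $\Lambda<\infty$ depending only on $f,\mathcal X,x_0$ and $K$.

These probabilities tend to one as the step-sizes are scaled down, so no point is both safe and trapped. Zero bias is admissible for every $\epsilon$. A trapped point therefore rules out the conclusion of [1, Theorem 1] for (1), however small $\epsilon$ is.

The next two propositions follow from standard techniques. Their proofs are in the appendices.

**Proposition 1.** Let Assumptions 1–3 hold.

1. If $\mathcal X=\mathbb R^d$, then $\limsup_n\|x_n\|\le\epsilon/\mu$ almost surely, for every $\epsilon\ge0$.
2. If $\{f\le\ell\}\subset\mathcal X$, then every $x_0$ with $f(x_0)<\ell$ is safe.

**Proposition 2.** Let Assumptions 1–3 hold with $b_n\equiv0$, and let $\ell,\eta>0$. There is $\Lambda=\Lambda(L,K,\ell,\eta)$ with the following property. For every closed convex $\mathcal X$ and every $x_0\in\mathcal X$ with $f(x_0)\le\ell$, with probability at least $1-\Lambda S$,

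$$f(\bar X(t))\le f(\bar X(s))+\eta\qquad\text{for all }0\le s\le t .$$

By Proposition 2, a point is trapped if every path in $\mathcal X$ from it to a neighborhood of the origin must climb a fixed amount. The next section builds an objective that forces such a climb.

## IV. Construction of the Objective

The objective has nested ridges, each with one gate. We stretch the ridges into thin needles with the gates at their tips. We then rotate the needles from one scale to the next, so that a convex set meeting many consecutive gates must be large in all directions.

Radius-dependent rotations are classical examples of bi-Lipschitz maps [12]. The use of nonlinear coordinate changes in the study of ISS is developed in [13].

Fix $d\ge2$, $0<h\le1/20$ and $k\ge1$. Put $\sigma=h/20$ and $a=\sqrt{1-\sigma^2}$. For $\xi\ne0$, define

$$z(\xi)=\frac{\sigma\xi_2}{\|\xi\|-a\xi_1},\qquad \tau(\xi)=\frac{\log\|\xi\|}{h},$$

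$$F(\xi)=\|\xi\|^2\,\Phi(\tau(\xi),z(\xi)),\qquad \Phi(\tau,z)=4+3z+(1-z^2)\cos\pi\tau, \tag{5}$$

and set $F(0)=0$.

**Lemma 1.** For $\xi\ne0$,

$$\|\xi\|^2\le F(\xi)\le7\|\xi\|^2,\qquad \|\nabla^2F(\xi)\|\le Ch^{-2},$$

$$ch^{3/2}\|\xi\|\le\|\nabla F(\xi)\|\le Ch^{-1}\|\xi\| .$$

Moreover, $|z(\xi)|\le1/10$ whenever $\xi_1\le e^{-h}\|\xi\|$.

*Proof.* Let $D(\xi)=\|\xi\|-a\xi_1$, and first take $\|\xi\|=1$. Then $\nabla D=\xi-ae_1$ and $\|\nabla D\|^2=2D-\sigma^2$, so $\sigma^2/2\le D\le2$. Differentiating $Dz=\sigma\xi_2$ gives $D\nabla z=\sigma e_2-z\nabla D$. Therefore

$$D^2\|\nabla z\|^2=\sigma^2-2z^2D+z^2(2D-\sigma^2)=\sigma^2(1-z^2). \tag{6}$$

It follows that $|z|\le1$, that $\|\nabla z\|\le2/\sigma$, and that $\|\nabla D\|\,\|\nabla z\|\le\sigma\sqrt{2/D}\le2$. A second differentiation gives

$$D\nabla^2z=-\nabla D\,\nabla z^\top-\nabla z\,\nabla D^\top-z\nabla^2D .$$

Since $\|\nabla^2D\|\le1$, we obtain $\|\nabla^2z\|\le5/D\le10/\sigma^2$. If $\xi_1\le e^{-h}$, then $D\ge1-e^{-h}\ge h/2$, and so $|z|\le1/10$.

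The function $z$ is homogeneous of degree zero. Thus, at any $\xi\ne0$, both $z$ and $\tau$ have gradient at most $C/(h\|\xi\|)$ and Hessian at most $C/(h\|\xi\|)^2$ in norm. The upper bounds on $\nabla F$ and $\nabla^2F$ follow from (5).

On $|z|\le1$ we have $\partial_z\Phi\ge1$, while $\Phi(\tau,-1)=1$ and $\Phi(\tau,1)=7$. This proves the bounds on $F$.

Finally,

$$\nabla F=(2\Phi+h^{-1}\partial_\tau\Phi)\,\xi+\|\xi\|^2\,\partial_z\Phi\,\nabla z,$$

and the two terms are orthogonal. If $1-z^2\le h/\pi$, the first has norm at least $\|\xi\|$. Otherwise, (6) shows that the second has norm at least $\frac\sigma2\sqrt{h/\pi}\,\|\xi\|$. ∎

Next, choose unit vectors $q_j$, $j\in\mathbb Z$, with three properties.

- **(Q1)** Each block $q_{2dm+1},\dots,q_{2dm+2d}$, $m\in\mathbb Z$, has the form $u_1,\dots,u_d,-u_1,\dots,-u_d$ for an orthonormal basis $(u_i)$.
- **(Q2)** $|\langle q_j,q_{j+1}\rangle|\le1/\sqrt2$ for all $j$.
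- **(Q3)** The set $\{q_j:j\ge1\}$ is dense in the unit sphere.

To obtain them, use the standard basis for $m<0$. For $m\ge0$, use a basis containing the $m$-th member of a dense sequence. Some vector of this basis has inner product at most $1/\sqrt d$ in absolute value with the last vector of the preceding block. List that vector first.

Choose $Q_j\in SO(d)$ with $Q_je_1=q_j$. We can write $Q_{j+1}=Q_je^{W_j}$ with $W_j$ skew-symmetric and $\|W_j\|\le\pi$. Traversing the arcs $Q_je^{sW_j}$ with a fixed smooth cutoff gives a smooth path $Q:\mathbb R\to SO(d)$ such that

$$Q(t)=Q_j\quad\text{for }|t-4j|\le1,\qquad \|Q'\|,\|Q''\|\le C .$$

With $A=\operatorname{diag}(1,k,\dots,k)$, define

$$T(x)=Q(\tau(x))^\top x,\qquad \Xi(x)=AT(x),\qquad f_{h,k}(x)=F(\Xi(x)), \tag{7}$$

where $T(0)=0$. The map $T$ rotates each sphere centered at the origin, and $T^{-1}(y)=Q(\tau(y))y$. Hence $\Xi$ is a homeomorphism with $\|x\|\le\|\Xi(x)\|\le k\|x\|$.

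**Lemma 2.** The function $f=f_{h,k}$ satisfies Assumption 1 with $r_1=1$, $r_2=7k^2$ and $L/\mu\le Ck^2h^{-9}$. For every $R\ge0$,

$$\operatorname{vol}\{\|\Xi\|\le R\}=k^{1-d}\operatorname{vol}\bar B(0,R). \tag{8}$$

*Proof.* The values of $r_1,r_2$ follow from Lemma 1. Away from the origin, the first derivatives of $T$ and $T^{-1}$ have norm at most $C/h$. The second derivative of $T$ has norm at most $C/(h^2\|x\|)$. The singular values of $A$ lie in $[1,k]$, so the chain rule gives

$$ch^{5/2}\|\Xi(x)\|\le\|\nabla f(x)\|\le Ck^2h^{-2}\|x\|,$$

$$\|\nabla^2f(x)\|\le C\frac{k^2}{h^2}\cdot\frac1{h^2}+C\frac{k\|x\|}{h}\cdot\frac{k}{h^2\|x\|}\le Ck^2h^{-4}.$$

Thus $\nabla f$ is continuous at the origin and globally Lipschitz, with $L\le Ck^2h^{-4}$. Since $f\le7\|\Xi\|^2$, the PL inequality holds with $\mu\ge ch^5$.

Integration in polar coordinates shows that $T$ preserves volume. As $\det A=k^{d-1}$, (8) follows. ∎

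Let $R_j=e^{4jh}$. The $j$-th *ridge* is $\{\|\Xi\|=R_j\}$, and the $j$-th *valley*, which surrounds it, is $\{\|\Xi\|=e^hR_j\}$. The $j$-th *gate* is

$$G_j=\big\{x:\ R_j\le\|\Xi(x)\|\le e^hR_j,\ \ \Xi_1(x)>e^{-h}\|\Xi(x)\|\big\}.$$

We have $\cos\pi\tau(\Xi(x))=1$ on the ridge and $\cos\pi\tau(\Xi(x))=-1$ on the valley. At points of either surface outside $G_j$, Lemma 1 gives $|z(\Xi(x))|\le1/10$. Since $3.31e^{2h}<3.66$, we obtain, for $x\notin G_j$,

$$f(x)\ge4.69R_j^2\ \text{ on the ridge},\qquad f(x)\le3.66R_j^2\ \text{ on the valley}. \tag{9}$$

**Lemma 3.** Every $x\in G_j$ has the form $x=s(q_j+w)$, where $s\ge e^{-h}R_j$, $w\perp q_j$ and $\|w\|\le1/k$.

*Proof.* Write $T(x)=(s,y)\in\mathbb R\times\mathbb R^{d-1}$, so that $\Xi(x)=(s,ky)$. Then

$$e^{-h}R_j<s\le\|x\|\le\|\Xi(x)\|\le e^hR_j .$$

Hence $|\tau(x)-4j|\le1$ and $x=Q_j(s,y)$. The inequality $s>e^{-h}\|\Xi(x)\|$ also gives $k\|y\|\le\sqrt{e^{2h}-1}\,s\le s$. ∎

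**Lemma 4.** Let $f=f_{h,k}$, and let Assumptions 2 and 3 hold with $b_n\equiv0$. Suppose that $\mathcal X\cap G_j=\emptyset$. If $x_0\in\mathcal X$ satisfies $\|\Xi(x_0)\|\ge e^hR_j$ and $f(x_0)\le\ell$, then

$$\mathbb P\big(\|\Xi(x_n)\|>R_j\text{ for all }n\big)\ge1-\Lambda(L,K,\ell,R_j^2)\,S .$$

In particular, $x_0$ is trapped, with $\delta=R_j/k$.

*Proof.* If $\|\Xi(x_n)\|\le R_j$ for some $n$, the path $\bar X$ meets the $j$-th valley and later the $j$-th ridge. It avoids $G_j$, so by (9) the objective rises by more than $R_j^2$ between these times. Apply Proposition 2 with $\eta=R_j^2$. ∎

## V. Loss of Input-to-State Stability

In this section $h=1/20$, $k=25$ and $f=f_{h,k}$. The key geometric fact is that the segment from the origin to any point of a gate crosses the next valley outward.

**Lemma 5.** For every $x\in G_j$, there is $\theta\in(0,1/4)$ with $\|\Xi(\theta x)\|>e^hR_{j+1}$.

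*Proof.* By (Q2), the lines $\mathbb Rq_{j-8}$ and $\mathbb Rq_{j-9}$ make an angle of at least $\pi/4$. One of them, say $\mathbb Rq_i$, therefore makes an angle of at least $\pi/8$ with $\mathbb Rq_j$.

Put $\theta=R_i/\|x\|$. Lemma 3 gives $\theta\le e^{-31h}<1/4$. Since $\|\theta x\|=R_i$, we have $T(\theta x)=Q_i^\top\theta x$. The norm of its last $d-1$ coordinates is the distance from $\theta x$ to $\mathbb Rq_i$. By Lemma 3 again,

$$\|\Xi(\theta x)\|\ge kR_i\,\frac{\sin(\pi/8)-1/k}{1+1/k}>8R_i>e^{41h}R_i\ge e^hR_{j+1}.\qquad∎$$

**Theorem 1 (Failure on Every Convex Set).** There is an absolute constant $\kappa_0$ such that, for every $d\ge2$, the function $f$ satisfies Assumption 1 with $L/\mu\le\kappa_0$. For every closed convex set $\mathcal X\ni0$ other than $\{0\}$ and $\mathbb R^d$, the following hold.

1. The restriction of $f$ to $\mathcal X$ has a local minimizer other than $0$, and (2) is not ISS.
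2. The set $\mathcal X$ contains a nonempty relatively open set of trapped points.
3. Let $b_n\equiv0$ and let the $M_n$ be independent standard Gaussian vectors. There is $\delta>0$ such that $\mathbb P(\liminf_n\|x_n\|\ge\delta)>0$ for every $x_0\in\mathcal X$ and all step-sizes satisfying Assumption 2.

*Proof.* The bound on $L/\mu$ is Lemma 2. Put $U_j=\{x\in\mathcal X:\|\Xi(x)\|>e^hR_j\}$. We claim that some $j$ satisfies

$$U_j\ne\emptyset\quad\text{and}\quad\mathcal X\cap G_j=\emptyset. \tag{10}$$

Suppose not. Since $\mathcal X\ne\{0\}$, the set $U_j$ is nonempty for all sufficiently negative $j$. Whenever $U_j\neq\emptyset$, there is a point $x\in\mathcal X\cap G_j$. The segment $[0,x]$ lies in $\mathcal X$, so Lemma 5 gives $U_{j+1}\ne\emptyset$. By induction, $\mathcal X$ meets every gate.

Since $\mathcal X\ne\mathbb R^d$, there is a unit vector $\nu$ for which $\langle\cdot,\nu\rangle$ is bounded above on $\mathcal X$. By (Q3), $\langle q_j,\nu\rangle\ge1/2$ for arbitrarily large $j$. For such $j$ and $x\in\mathcal X\cap G_j$, Lemma 3 gives

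$$\langle x,\nu\rangle\ge e^{-h}R_j\,(1/2-1/25).$$

The right side tends to infinity. This contradiction proves the claim. Fix $j$ as in (10).

For part 1, let $\bar x$ minimize $f$ over $\mathcal X\cap\{\|\Xi\|\ge R_j\}$. It exists because $f$ is coercive. A segment from $0$ to a point of $U_j$ crosses the $j$-th valley, so (9) gives $f(\bar x)\le3.66R_j^2$. By (9) again, $\bar x$ is not on the ridge. It is therefore a local minimizer of $f$ on $\mathcal X$, and $-\nabla f(\bar x)\in\mathcal N_{\mathcal X}(\bar x)$. The constant path $\bar x\ne0$ solves (2) with $\epsilon=0$, which excludes ISS.

Part 2 follows from Lemma 4, applied to the points of $U_j$.

For part 3, choose $\ell$ so that $U=U_j\cap\{f<\ell\}$ is nonempty. The set $\mathcal P_{\mathcal X}^{-1}(U)$ is nonempty and open, so $\mathbb P(x_m\in U)>0$ for every $m\ge1$. Choose $m$ with

$$\Lambda(L,d,\ell,R_j^2)\sum_{n\ge m}\alpha_n^2<1 .$$

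Lemma 4, applied from time $m$ conditionally on $x_m$, gives the assertion with $\delta=R_j/k$. ∎

Without projection, the same recursion converges to $0$ almost surely by Proposition 1. The failure in part 3 is caused entirely by the projection.

Replacing the constraint by a convex penalty does not remove the obstruction.

**Proposition 3.** Let $\psi:\mathbb R^d\to[0,\infty]$ be convex and lower semicontinuous. Suppose that $\psi(x)=o(\|x\|^2)$ as $x\to0$, and that $\psi(x)\ge5\|x\|^2$ for all large $\|x\|$. Then $f+\psi$ has a local minimizer $\bar x\ne0$ with $\psi(\bar x)<\infty$.

*Proof.* Suppose not. Call $j$ *cheap* if the $j$-th valley contains a point $p\notin G_j$ with $\psi(p)\le R_j^2$. All sufficiently negative $j$ are cheap.

Let $j$ be cheap, and let $x$ minimize $f+\psi$ over $\{\|\Xi\|\ge R_j\}$. By (9), the minimum is at most $4.66R_j^2$. As $x$ is not a local minimizer in $\mathbb R^d$, it lies on the ridge. Then (9) forces $x\in G_j$, and $f(x)\ge R_j^2$ gives $\psi(x)\le4R_j^2$.

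By Lemma 5 and continuity, some $p=\theta x$ with $0<\theta<1/4$ lies on the $(j+1)$-th valley. Since $\|p\|\le R_j/4$, Lemma 3 shows that $p\notin G_{j+1}$. Convexity and $\psi(0)=0$ give $\psi(p)\le R_j^2$, so $j+1$ is cheap.

Every gate thus contains a point with $\psi(x)\le4R_j^2\le4e^{2h}\|x\|^2<5\|x\|^2$. This contradicts the growth of $\psi$. ∎

For example, $f+\lambda\|\cdot\|^4$ has a spurious local minimizer for every $\lambda>0$.

**Remark 1.** The condition $d\ge2$ is necessary, because on the line Assumption 1 forces $xf'(x)>0$ for $x\ne0$. Our function is $C^\infty$ except at the origin. This exception is also necessary: a $C^2$ function satisfying Assumption 1 is strongly convex on a small ball around $0$.

**Remark 2.** Smoothness at the origin does not rescue large projection sets. Freeze $Q$ on $(-\infty,-40]$, and replace $\Phi$ by $4+\chi(\log\|\xi\|)(\Phi-4)$. Here $\chi$ is smooth, equals $0$ on $(-\infty,-10]$ and $1$ on $[0,\infty)$, and satisfies $0\le\chi'\le1/3$.

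The tangential part of $\nabla F$ now vanishes only where $\chi=0$ or $z^2=1$. At those points the radial derivative is at least $\|\xi\|$. The new objective is $C^\infty$, is a positive definite quadratic near $0$, is unchanged for $\|x\|\ge1$, and has no nonzero critical point. By compactness, it satisfies Assumption 1.

Inequality (9) and Lemmas 3–5 still hold for $j\ge0$. Starting the induction at $j=0$ proves parts 1–3 of Theorem 1 for every closed convex $\mathcal X\ne\mathbb R^d$ that contains $0$ and a point of norm at least $2$.

## VI. Leveraging the Construction for Sharp Bounds on the Basin of Attraction

We now ask how many initial points can be trapped. For a closed convex set $\mathcal X\neq\mathbb R^d$ containing $0$, let $\rho$ be the distance from $0$ to its boundary in $\mathbb R^d$. By Proposition 1, every point with $f(x_0)<r_1\rho^2$ is safe. For the functions below, which have $r_1=1$, this condition is necessary up to a factor $175d$.

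**Theorem 2 (Failure from Every High Initial Point).** Let $d\ge2$, $h=1/(20d)$, $k\ge2\sqrt d$ and $f=f_{h,k}$. Let $\mathcal X\ne\mathbb R^d$ be any closed convex set containing $0$. Every $x_0\in\mathcal X$ with

$$\|\Xi(x_0)\|>5\sqrt d\,\rho$$

is trapped. This includes every $x_0\in\mathcal X$ with $f(x_0)>175\,d\rho^2$. For these points, under Assumptions 2 and 3 with $b_n\equiv0$,

$$\mathbb P\Big(\inf_n f(x_n)\ge f(x_0)/40\Big)\ge1-\Lambda S,$$

with $\Lambda$ as in Definition 1.

*Proof.* A supporting hyperplane at a boundary point nearest to $0$ gives a unit vector $\nu$ with $\langle x,\nu\rangle\le\rho$ on $\mathcal X$. Put $R=\|\Xi(x_0)\|$, and let $J$ be the largest integer with $e^hR_J\le R$. Then $R<e^{5h}R_J$.

The indices $J-4d+1,\dots,J$ contain a complete block from (Q1). One of them, say $j$, therefore satisfies $\langle q_j,\nu\rangle\ge1/\sqrt d$. Since $16dh=0.8$ and $h\le1/40$,

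$$e^{-h}R_j>e^{-16dh-2h}R\ge e^{-0.85}R>0.42R .$$

By Lemma 3, every $x\in G_j$ satisfies

$$\langle x,\nu\rangle\ge0.42R\Big(\frac1{\sqrt d}-\frac1k\Big)\ge\frac{0.21R}{\sqrt d}>\rho .$$

Hence $\mathcal X\cap G_j=\emptyset$, and Lemma 4 applies. On the event in that lemma,

$$f(x_n)\ge R_j^2>(0.42)^2R^2\ge f(x_0)/40\qquad\text{for all }n,$$

where we used $f(x_0)\le7R^2$. The same inequality shows that $f(x_0)>175\,d\rho^2$ implies $R>5\sqrt d\,\rho$. ∎

In particular, if the minimizer lies on the boundary of $\mathcal X$, every other initial point is trapped.

**Theorem 3 (Sharp Size of the Basin).** There is an absolute constant $C_0$ such that the following hold for all $d\ge2$ and $\kappa\ge1$.

1. Let $f$ satisfy Assumption 1 with $L/\mu\le\kappa$, and let $\mathcal X=\bar B(0,R)$ for any $R>0$. Then $\mathcal X$ contains a set of safe points of volume at least
$$\frac{\kappa^{-(d-1)/2}}{2(d+1)}\operatorname{vol}\mathcal X .$$
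2. There is one function $f$ satisfying Assumption 1 with $L/\mu\le\kappa$ such that, in every convex body $\mathcal X\ni0$, all points are trapped outside a set of volume at most
$$\Big(\frac{C_0d^5}{\sqrt\kappa}\Big)^{d-1}\operatorname{vol}\mathcal X .$$

*Proof.* For part 1, let $\ell=\min_{\|x\|\ge R}f(x)$. The set $\{f<\ell\}$ lies in $\mathcal X$, and all its points are safe by Proposition 1.

Follow the unprojected gradient flow from a point attaining this minimum. By (4), for each $0\le r<R$ there is a point $y_r$ with

$$\|y_r\|=r,\qquad\sqrt{2f(y_r)}\le\sqrt{2\ell}-\sqrt\mu\,(R-r).$$

For $r=0$, this point is the limit of the flow. Since $\sqrt{2f}$ is $\sqrt L$-Lipschitz, the open ball of radius $(R-r)/\sqrt\kappa$ around $y_r$ lies in $\{f<\ell\}$.

The balls with $r=2iR/\sqrt\kappa<R$, $i=0,1,\dots$, are disjoint. Their total volume, divided by $\operatorname{vol}\mathcal X$, equals

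$$\kappa^{-d/2}\sum_{0\le i<\sqrt\kappa/2}\Big(1-\frac{2i}{\sqrt\kappa}\Big)^d\ \ge\ \kappa^{-d/2}\int_0^{\sqrt\kappa/2}\Big(1-\frac{2t}{\sqrt\kappa}\Big)^d\,dt=\frac{\kappa^{-(d-1)/2}}{2(d+1)} .$$

For part 2, take $h=1/(20d)$. By Lemma 2, $f_{h,k}$ has condition number at most $C_1d^9k^2$ for an absolute constant $C_1$. Set $C_0=40\sqrt{C_1}$. If $\sqrt\kappa\le C_0d^5$, the assertion is vacuous and $f=\|\cdot\|^2$ will do.

Otherwise, put $k=\sqrt{\kappa/(C_1d^9)}>40\sqrt d$ and $f=f_{h,k}$. By Theorem 2, every point of $\mathcal X$ outside $E=\{\|\Xi\|\le5\sqrt d\,\rho\}$ is trapped. Using (8), $\bar B(0,\rho)\subset\mathcal X$ and $5\sqrt d\le8^{d-1}$, we obtain

$$\frac{\operatorname{vol}E}{\operatorname{vol}\mathcal X}\le(5\sqrt d)^d\,k^{1-d}\le\Big(\frac{40\sqrt d}{k}\Big)^{d-1}=\Big(\frac{C_0d^5}{\sqrt\kappa}\Big)^{d-1}.\qquad∎$$

**Remark 3.** The order in part 1 can be attained without knowing the minimizer. If it lies within distance $R$ of a known point $p$, then $\bar B(p,2R)$ contains the ball of radius $R$ around it. The same proof applies, with the fraction reduced by a factor $2^{d}$. For fixed $d$, full knowledge of $f$ and a free choice of convex shape therefore improve the worst-case guarantee by at most a constant factor.

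## VII. Conclusion

The unconstrained PL result of [1] cannot be transferred to the projected recursion by a suitable choice of convex set. In every dimension $d\ge2$, one objective of bounded condition number loses ISS on all nontrivial closed convex sets containing its minimizer. In particular, the strong monotonicity assumption of [1, Proposition 3] cannot be replaced by the PL inequality. What survives is a local guarantee. For fixed $d$ and small step-sizes, its optimal worst-case relative volume has order $\kappa^{-(d-1)/2}$.

We have not optimized the factor $d^5$. The size of the basin remains open when $d$ is large compared with $\kappa$, as does the corresponding exponent for ISS fields that are not gradients.

## Appendix I. Proof of Proposition 1

Let $\{y_n\}$ start at $x_0$ and follow (1) without projection, driven by the same $b_n$ and $M_{n+1}$. Put

$$g_n=\nabla f(y_n),\qquad v_n=-g_n+b_n+M_{n+1},\qquad u_n=f(y_n)-\frac{\epsilon^2}{2\mu}.$$

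Smoothness and (3) give

$$u_{n+1}\le(1-\mu\alpha_n)u_n+\Delta_n,\qquad\Delta_n=\alpha_n\langle g_n,M_{n+1}\rangle+\tfrac L2\alpha_n^2\|v_n\|^2. \tag{11}$$

*Moment bounds.* We have $\mathbb E\|v_n\|^2\le4L\,\mathbb Ef(y_n)+2\epsilon^2+K$, so each $\mathbb Ef(y_n)$ is finite. Let $\bar\alpha=\mu/(4L^2)$ and $K_1=\epsilon^2/2+L\bar\alpha(2\epsilon^2+K)/2$. When $\alpha_n\le\bar\alpha$,

$$\mathbb Ef(y_{n+1})\le(1-\mu\alpha_n/2)\,\mathbb Ef(y_n)+\alpha_nK_1 .$$

Hence $B=\sup_n\mathbb Ef(y_n)$ is finite. If all steps are at most $\bar\alpha$, then $B\le\max\{f(x_0),2K_1/\mu\}$.

The first terms of the $\Delta_n$ sum to a martingale with second moment at most $2LBKS$. The second terms are nonnegative, with expected sum at most $\frac L2(4LB+2\epsilon^2+K)S$. Thus $\sum_n\Delta_n$ converges almost surely.

*A pathwise bound.* Suppose that $\delta\ge0$, $u_m\le\delta$, and $\mu\alpha_i\le1$ for $i\ge m$. Summing (11) from the last index in $[m,n]$ at which $u_i\le\delta$ gives

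$$u_{n+1}\le\delta+\max_{m\le i\le n}\sum_{l=i}^n\Delta_l\qquad(n\ge m). \tag{12}$$

*Part 1.* For each $\delta>0$, almost surely $u_m\le\delta$ infinitely often. Otherwise, (11) and $\sum\alpha_n=\infty$ would give $u_n\to-\infty$. Taking such $m$ arbitrarily large in (12) yields $\limsup u_n\le\delta$. Hence $\limsup f(y_n)\le\epsilon^2/(2\mu)$, and $f\ge\frac\mu2\|\cdot\|^2$ gives the result.

*Part 2.* Choose $\ell'\in(f(x_0),\ell)$ and put $\epsilon_0=\sqrt{2\mu\ell'}$. By taking $\Lambda\ge\bar\alpha^{-2}$, we may assume that all steps are at most $\bar\alpha$.

The inequalities of Doob and Markov show that, with probability at least $1-\Lambda S$, every sum $\sum_{l=i}^n\Delta_l$ is at most $\ell-\ell'$. The constant is uniform over $\epsilon\le\epsilon_0$. On this event, (12) with $m=0$ and $\delta=\ell'-\epsilon^2/(2\mu)$ gives $f(y_n)\le\ell$ for all $n$. Therefore $x_n=y_n$ for all $n$, and part 1 applies. ∎

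## Appendix II. Proof of Proposition 2

We use the Moreau envelope as a potential, following Davis and Drusvyatskiy [14]. Put $\Gamma=\sqrt{2L(\ell+\eta)}$ and $\lambda=\max\{2L,8\Gamma^2/\eta\}$, and define

$$V(x)=\min_{y\in\mathcal X}\Big\{f(y)+\frac\lambda2\|y-x\|^2\Big\}.$$

The minimized function is strongly convex, so its minimizer $\hat x$ is unique and continuous in $x$. For $x\in\mathcal X$,

$$f(x)\ge V(x)\ge f(x)+\langle\nabla f(x),\hat x-x\rangle+\frac\lambda4\|\hat x-x\|^2 .$$

If also $f(x)\le\ell+\eta$, then $\|\nabla f(x)\|\le\Gamma$, and consequently

$$\langle\nabla f(x),\hat x-x\rangle\le0,\qquad\|\hat x-x\|\le\frac{4\Gamma}\lambda,\qquad f(x)-\frac\eta8\le V(x)\le f(x). \tag{13}$$

Let $N$ be the first index with $f(x_N)>\ell+\eta$, and put $v_n=-\nabla f(x_n)+M_{n+1}$. For $n<N$, nonexpansiveness of the projection and (13) give

$$\begin{aligned}V(x_{n+1})&\le f(\hat x_n)+\frac\lambda2\|x_n+\alpha_nv_n-\hat x_n\|^2\\&\le V(x_n)+\lambda\alpha_n\langle M_{n+1},x_n-\hat x_n\rangle+\frac\lambda2\alpha_n^2\|v_n\|^2.\end{aligned} \tag{14}$$

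Define

$$Z_n=\sum_{i<\min(n,N)}\lambda\alpha_i\langle M_{i+1},x_i-\hat x_i\rangle,\qquad Y=\sum_{i<N}\alpha_i^2\|v_i\|^2 .$$

Then $Z_n$ is a martingale with $\mathbb EZ_n^2\le16\Gamma^2KS$, and $\mathbb EY\le(\Gamma^2+K)S$. Choose $\zeta>0$ with $\Gamma\zeta+\lambda\zeta^2/2\le\eta/8$. By the inequalities of Doob and Markov, the event

$$\Big\{\sup_n|Z_n|\le\eta/8,\ \ Y\le\zeta^2\Big\}$$

has probability at least $1-\Lambda S$, where $\Lambda=1024\,\Gamma^2K/\eta^2+(\Gamma^2+K)/\zeta^2$.

On this event, (13) and (14) give

$$f(x_n)\le f(x_m)+\eta/2\qquad(m\le n<N).$$

For $n<N$ we also have $\|x_{n+1}-x_n\|\le\zeta$, so $|f-f(x_n)|\le\eta/8$ on the segment $[x_n,x_{n+1}]$. If $N$ were finite, these two bounds would give $f(x_N)\le\ell+5\eta/8$, a contradiction. Hence $N=\infty$, and the same bounds give $f(\bar X(t))\le f(\bar X(s))+3\eta/4$ for all $s\le t$. ∎

## References

[1] A. K. Paul, K. Shenoy, and A. D. Mahindrakar, "Stochastic recursive inclusions under biased perturbations: An input-to-state stability perspective," arXiv:2601.11462, 2026.

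[2] E. D. Sontag, "Remarks on input to state stability of perturbed gradient flows, motivated by model-free feedback control learning," *Systems & Control Letters*, vol. 161, 2022.

[3] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. Springer, 2003.

[4] V. S. Borkar, *Stochastic Approximation: A Dynamical Systems Viewpoint*. Cambridge University Press, 2008.

[5] H.-F. Chen, *Stochastic Approximation and Its Applications*. Kluwer, 2002.

[6] C. Andrieu and M. Vihola, "Markovian stochastic approximation with expanding projections," *Bernoulli*, vol. 20, 2014.

[7] M. Borowski and B. Miasojedow, "Convergence of projected stochastic approximation algorithm," arXiv:2501.08256, 2025.

[8] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition," in *Proc. ECML PKDD*, 2016.

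[9] D. Martínez-Rubio, "Smooth quasar-convex optimization with constraints," arXiv:2510.01943, 2025.

[10] J. Bolte, A. Daniilidis, O. Ley, and L. Mazet, "Characterizations of Łojasiewicz inequalities: Subgradient flows, talweg, convexity," *Transactions of the American Mathematical Society*, vol. 362, 2010.

[11] C. Gupta, S. Balakrishnan, and A. Ramdas, "Path length bounds for gradient descent and flow," *Journal of Machine Learning Research*, vol. 22, 2021.

[12] F. John, "Rotation and strain," *Communications on Pure and Applied Mathematics*, vol. 14, 1961.

[13] L. Grüne, E. D. Sontag, and F. R. Wirth, "Asymptotic stability equals exponential stability, and ISS equals finite energy gain—if you twist your eyes," *Systems & Control Letters*, vol. 38, 1999.

[14] D. Davis and D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions," *SIAM Journal on Optimization*, vol. 29, 2019.
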